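# THE MAXIMIZING TRAVELING SALESMAN PROBLEM FOR BLOKH–GUTIN MATRICES WITH FEW REVERSALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blokh and Gutin introduced the class $M(n,\alpha)$ of non-negative $n\times n$ matrices in which every entry $w_{ij}$ with $|i-j|=1$ is at least $\alpha$ times every entry with $|i-j|\ne1$. They proved that the maximizing traveling salesman problem (MTSP) is NP-hard on this class for every fixed $\alpha>0$. We determine, for every fixed $\alpha$, how the complexity depends on the number $r$ of sign changes in the sequence $w_{i,i+1}-w_{i+1,i}$. For $\alpha\ge3$ the MTSP can be solved exactly in $2^{O(r)}n^3$ operations. For $1<\alpha<3$ it is polynomial for each fixed $r$, but W[1]-hard with parameter $r$. For $\alpha\le1$ it is NP-hard already when $r=0$. For linear programs the threshold $\alpha=3$ holds without any complexity assumption: once the signs are prescribed, there is an exact formulation of size $2^{O(r\log r)}n^3$ if $\alpha\ge3$, whereas size $n^{\Omega(\sqrt r)}$ can be necessary if $\alpha<3$.

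## 1. Introduction

An instance of the maximizing traveling salesman problem (MTSP) is an $n\times n$ matrix $W=[w_{ij}]$ with non-negative entries. The task is to arrange $1,\dots,n$ in a cyclic order so that the sum of $w_{ij}$ over consecutive pairs $(i,j)$ is greatest. Blokh and Gutin [2] studied the class $M(n,\alpha)$ of instances satisfying

$$\min_{|i-j|=1}w_{ij}\ \ge\ \alpha\max_{|i-j|\ne1}w_{ij}. \tag{1}$$

They gave a linear-time algorithm which is exact when the right-hand side vanishes and has relative error at most $n/(2\alpha(n-1))$ when $\alpha\ge3$. They also showed that no fixed value of $\alpha$ removes NP-hardness.

Their hardness proof uses heavy arcs $(1,2),(4,3),(5,6),(8,7),\dots$, which point in alternating directions. Let $r=r(W)$ be the number of sign changes in the sequence $w_{i,i+1}-w_{i+1,i}$ after its zeros are deleted. We call these changes *reversals*. The hard matrices of [2] have about $n/2$ reversals. We ask whether the reversals are the only source of difficulty, and we obtain the following answer.

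- For $\alpha\ge3$, the MTSP is solvable in $2^{O(r)}n^3$ operations (Theorem 5). In particular, it is polynomial for $r=O(\log n)$.
- For fixed $1<\alpha<3$, it is solvable in time $n^{O(r)}$ (Theorem 7), but it is W[1]-hard with parameter $r$ (Theorem 8). Thus no algorithm runs in time $g(r)n^{O(1)}$, for a computable $g$, unless $\mathrm{FPT}=\mathrm{W}[1]$.
- For $\alpha\le1$, it is NP-hard even for symmetric matrices, which have $r=0$ (Theorem 6).

So the constant 3, which enters [2] through an exchange argument, is exactly the threshold of fixed-parameter tractability, provided $\mathrm{FPT}\ne\mathrm{W}[1]$. Theorem 11 shows unconditionally that it is also the threshold for the size of linear programs. The main work lies in Theorems 5, 8 and 11; Theorems 6 and 7 are short and complete the classification.

The parameter has a simple meaning when the cities lie along a road, as in [2]. A slope or a prevailing wind makes one direction more profitable than the other, and $r$ counts how often this direction changes along the road. All trips between non-neighbours may have arbitrary profits subject to (1).

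The later work on such matrices that we know of concerns approximation [3]; see [1] for a survey of the MTSP. We know of no earlier exact algorithm that exploits (1) when its right-hand side is positive. The general problem has recently been solved in randomized time $2^{o(n)}$, up to a factor polynomial in the input length [11]. That bound gives no polynomial cases. It builds on the announced refutation of the Exponential Time Hypothesis, and none of our lower bounds uses that hypothesis.

The closest techniques come from the search for a best $k$-change of a tour. This problem is W[1]-hard [13]. Cygan, Kowalik and Socała [6] treat the positions of the removed edges as variables, linked both by the added edges and by their order along the tour. We take the same view. Our main observation is that for $\alpha\ge3$ the order constraints can be dropped, since a suitably defined objective gains nothing from violating them. The remaining dependencies form disjoint cycles. For every $\alpha<3$ we construct a block of cities in which an order constraint cannot be dropped, and this block is enough to encode cliques. The other tools we borrow are credited where they are used.

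## 2. Notation and Definitions

We assume $n\ge3$ and count arithmetic operations and comparisons at unit cost. Inside $O(\cdot)$, values $r<2$ are to be read as $2$. A *tour* is a directed Hamiltonian cycle on the cities $1,\dots,n$. Its weight is denoted by $w(T)$, and the largest weight by $\mathrm{opt}(W)$. Since $W$ is non-negative, any system of vertex-disjoint directed paths extends to a tour of at least the same weight. We use this fact without further comment.

As in [2], an arc $(i,j)$ is *basic* if $|i-j|=1$. *Link* $i$ joins the cities $i$ and $i+1$. Its forward and backward weights are $f_i=w_{i,i+1}$ and $b_i=w_{i+1,i}$. Put $\mu=\max_{|i-j|\ne1}w_{ij}$, so that (1) reads $f_i,b_i\ge\alpha\mu$. The links can be split into $r+1$ intervals, on each of which either $f_i\ge b_i$ throughout or $b_i\ge f_i$ throughout.

The non-basic arcs of a tour are its *jumps*. Every tour has at least one. Deleting its $k$ jumps leaves $k$ paths, called *runs*. Each run is a single city or traverses an interval of cities forward or backward. Neighbouring runs are separated by a *gap*, that is, a link neither of whose arcs is in the tour. There are $k-1$ gaps.

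## 3. Matrices from $M(n,\alpha)$, $\alpha\ge3$

We prove a slightly stronger statement than the one announced, in which small reversals are not counted. An interval $Z$ of links is a *forward zone* if

$$\sum_{i\in J}(b_i-f_i)\le(2\alpha-5)\mu\qquad\text{for every interval }J\subseteq Z. \tag{2}$$

A *backward zone* is defined by exchanging $f$ and $b$. Let $z$ be the least number of zones that partition the links. Clearly $z\le r+1$. A subinterval of a zone is a zone, so a smallest partition can be found greedily in $O(n^2)$ operations. Fix such a partition and a direction for each of its zones.

Put $F(x)=\sum_{i<x}f_i$ and $B(x)=\sum_{i<x}b_i$. Let $w^\circ(u,v)=w_{uv}$ if $|u-v|\ge2$, and $w^\circ(u,v)=0$ otherwise. A *plan* with $k\ge1$ *pieces* consists of

- links $x_1,\dots,x_{k-1}$, not necessarily increasing or distinct, together with $x_0=0$ and $x_k=n$;
- directions for the pieces $1,\dots,k$, alternately forward and backward, starting with either;
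- a cyclic permutation $\sigma$ of $\{1,\dots,k\}$.

Piece $j$ has two *ports*, its entry $s_j$ and its exit $t_j$. If it is forward, put $s_j=x_{j-1}+1$, $t_j=x_j$ and $\varphi_j=F$. If it is backward, put $s_j=x_j$, $t_j=x_{j-1}+1$ and $\varphi_j=-B$. The *value* of the plan is

$$\Phi=\sum_{j=1}^k\big(\varphi_j(t_j)-\varphi_j(s_j)\big)+\sum_{j=1}^k w^\circ(t_j,s_{\sigma(j)}). \tag{3}$$

A plan is *proper* if $x_0<x_1<\dots<x_k$. Its pieces are then paths that partition the cities, and joining them according to $\sigma$ gives a tour of weight at least $\Phi$ with at most $k$ jumps.

A plan is *admissible* if the zones containing $x_1,\dots,x_{k-1}$ occur in non-decreasing order and, whenever $x_{j-1}$ and $x_j$ lie in the same zone, piece $j$ has the direction of that zone. Since directions alternate, no zone then contains three terms of the sequence. Hence $k\le2z+1$. Note that admissibility does not restrict the order of two terms inside a zone.

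For $2\le j\le k-1$, to *merge at* $j$ is to delete $x_{j-1}$ and $x_j$. The pieces $j-1,j,j+1$ then become one piece, with the direction of piece $j-1$.

**Lemma 1.** *After a merge, the cyclic permutation can be chosen so that the second sum in (3) decreases by at most $5\mu$.*

**Proof:** Regard the terms of this sum as arcs $l\to\sigma(l)$ between pieces. Four of the six ports of the merged pieces disappear. Remove the at most four arcs that use them. The other arcs keep their values and form a digraph on the new pieces with all in- and out-degrees at most one. A cycle avoiding the merged piece would be a cycle of $\sigma$ avoiding $j$. So there is at most one cycle. Remove one of its arcs, if it exists, and complete the remaining paths to a cyclic permutation. □

**Lemma 2.** *Some admissible plan has value $\mathrm{opt}(W)$.*

**Proof:** Let $T$ be a maximum tour with as few jumps as possible. We first use an exchange like the one in [2, Lemma 5]. Suppose that a basic arc $(u,v)$ leads from the last city of a run to the first city of another run. Add $(u,v)$, and delete the jump leaving $u$ and the jump entering $v$. At most one cycle arises. It contains a jump, because $(v,u)\notin T$; delete that jump too. We have gained at least $\alpha\mu$ and lost at most $3\mu$. Hence the resulting paths extend to a maximum tour with more basic arcs, a contradiction.

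It follows that no run is a single city and that neighbouring runs have opposite directions. So $T$ is described by a proper plan of value $w(T)$.

Suppose this plan is not admissible. Up to exchanging $f$ and $b$, some backward piece $j$ has both $p=x_{j-1}$ and $q=x_j$ in the same forward zone. Merge at $j$. By (2), the first sum in (3) increases by

$$f_p+f_q+\sum_{p<i<q}(f_i-b_i)\ \ge\ 2\alpha\mu-(2\alpha-5)\mu=5\mu. \tag{4}$$

By Lemma 1 we obtain a maximum tour with fewer jumps, again a contradiction. □

**Lemma 3.** *From an admissible plan of value $\Phi$ one can construct a tour of weight at least $\Phi$.*

**Proof:** If the plan is proper, we are done. Otherwise $x_j\le x_{j-1}$ for some $j$, and necessarily $2\le j\le k-1$. The links $p=x_j$ and $q=x_{j-1}$ lie in the same zone, say a forward one. Then piece $j$ is forward and its neighbours are backward. The three pieces contribute

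$$\big(B(q)-B(x_{j-2}+1)\big)+\big(F(p)-F(q+1)\big)+\big(B(x_{j+1})-B(p+1)\big)$$

to the first sum in (3). After merging at $j$, the new piece contributes $B(x_{j+1})-B(x_{j-2}+1)$. The increase is

$$F(q+1)-F(p)+B(p+1)-B(q).$$

For $p=q$ this equals $f_p+b_p\ge5\mu$. For $p<q$ it equals the left-hand side of (4), and is again at least $5\mu$. By Lemma 1 the value does not decrease.

The new plan is admissible, since $x_{j-2}$ and $x_{j+1}$, if they are links, lie in an earlier and a later zone, respectively. Repeat until the plan is proper. □

The *scheme* of an admissible plan records the directions of its pieces and the zone of each $x_j$. It is determined by the first direction and the number of terms in each zone, so there are at most $2\cdot3^z$ schemes.

Fix a scheme. Regard $x_1,\dots,x_{k-1}$ as variables ranging independently over their zones, and regard the pair $(x_0,x_k)$ as one more variable with a single value. Each of these $k$ variables determines exactly two ports. We can rewrite (3) as

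$$\Phi=\sum_{j=1}^k c_{j\sigma(j)},\qquad c_{jl}=\varphi_j(t_j)+w^\circ(t_j,s_l)-\varphi_l(s_l). \tag{5}$$

For each $j$, join the variable determining $t_j$ to the variable determining $s_{\sigma(j)}$. The resulting multigraph $H_\sigma$ is 2-regular, possibly with loops, and each term of (5) depends only on the ends of one edge.

To avoid trying all $\sigma$, we use the method of representative families [4, 9]. The short argument is included.

**Lemma 4.** *A plan of maximum value with a given scheme can be found in $2^{O(k)}n^3$ operations.*

**Proof:** A *partial plan* is a set $A$ of pairs $(j,l)$, each using the exit of piece $j$ and the entry of piece $l$, with no port used twice. It also assigns values to all variables that determine a used port. Its weight is $\sum_{(j,l)\in A}c_{jl}$. A variable is *open* if exactly one of its ports is used. The *state* of a partial plan consists of the set of used ports and the values of the open variables.

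We add pairs one at a time, subject to one rule: if some variable is open, the next pair must use a port of an open variable. Every plan can be built in this way, by following the cycles of $H_\sigma$. At each step either no variable or two variables are open. There are at most $4^k$ states of the first kind, each with at most $k^2n^2$ extensions. There are at most $4^kn^2$ states of the second kind, each with at most $k^2n$ extensions. The possible continuations and their weights depend only on the state.

It remains to ensure that the final permutation is cyclic. Work over $GF(2)$ with unit vectors $e_1,\dots,e_k$. Assign to $(j,l)$ the vector $e_j+e_l$ if $l\ne1$, and the vector $e_j$ if $l=1$. A permutation is cyclic exactly when its $k$ vectors are independent. Indeed, its cycle through $1$ gives independent vectors, whereas the vectors of any other cycle sum to zero.

For $|A|=p$, let $v(A)$ be the list of $p\times p$ minors of the $p\times k$ matrix formed by the vectors of $A$. It has at most $2^k$ coordinates. By Laplace expansion, for a fixed continuation $A'$ the determinant of $A\cup A'$ is a linear function of $v(A)$.

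Process the states in order of increasing $p$. Among the candidates generated for a state, repeatedly keep a heaviest one whose vector $v$ is outside the span of the vectors already kept. Discard the rest. At most $2^k$ candidates are kept, at a cost of $2^{O(k)}$ operations per candidate.

For a discarded $A$, the vector $v(A)$ is a combination of the vectors of kept candidates that are at least as heavy. So if $A'$ completes $A$ to a cyclic permutation, it also completes one of these candidates. By induction on $p$, a plan of maximum value survives. The total number of candidates is $2^{O(k)}n^3$. □

**Theorem 5.** *Let $\alpha\ge3$. A maximum tour for $W\in M(n,\alpha)$ can be found deterministically in $2^{O(z)}n^3$ operations, and hence in $2^{O(r)}n^3$ operations.*

**Proof:** Apply Lemma 4 to each of the at most $2\cdot3^z$ schemes, and apply Lemma 3 to the best plan found. By Lemma 2 the resulting tour is maximum. □

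## 4. Matrices from $M(n,\alpha)$, $\alpha<3$

**Theorem 6.** *For $0<\alpha\le1$, the MTSP is NP-hard for symmetric $0$–$1$ matrices from $M(n,\alpha)$.*

**Proof:** Papadimitriou and Steiglitz [14] proved that it is NP-complete to decide whether a graph is Hamiltonian even when a Hamiltonian path is given. Number the vertices along this path. The adjacency matrix then belongs to $M(n,1)\subseteq M(n,\alpha)$, and its optimum is $n$ exactly when the graph is Hamiltonian. □

**Theorem 7.** *For $\alpha>1$, the MTSP for $W\in M(n,\alpha)$ can be solved in $n^{O(K)}$ operations, where $K=\alpha(2r+3)/(\alpha-1)$.*

**Proof:** The case $\mu=0$ is solved in [2], so assume $\mu>0$. Let $T$ be a maximum tour with $k$ jumps, and delete the jumps.

Split the links into $r+1$ intervals, each with a weakly preferred direction. In every interval containing at least two gaps, keep its first and last gaps and traverse all links between them in the preferred direction. The result is again a system of disjoint paths. No link contributes less than before, and at least $k-1-2(r+1)$ gaps have been filled. Since $T$ is maximum,

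$$(k-2r-3)\,\alpha\mu\le k\mu,$$

that is, $k\le K$. A tour with $k$ jumps is determined by its gaps and by the directions and cyclic order of its runs. There are at most $(2n)^k$ such tours, and we can try them all. □

Thus, unless $\mathrm{P}=\mathrm{NP}$, the symmetric case is polynomial exactly when $\alpha>1$.

**Theorem 8.** *For every fixed $0<\alpha<3$, the MTSP for matrices from $M(n,\alpha)$ is W[1]-hard with parameter $r$.*

The classes $M(n,\alpha)$ shrink as $\alpha$ grows, so we may assume that $\alpha$ is rational and $2<\alpha<3$. We reduce from Multicoloured Clique, which is W[1]-hard with parameter $m$ [7]. Here we are given $m\ge3$ and non-empty sets $A_{ij}\subseteq\{1,\dots,N\}^2$ for $1\le i<j\le m$. We seek a *clique*, that is, a tuple $(a_1,\dots,a_m)$ with $(a_i,a_j)\in A_{ij}$ for all $i<j$.

*The basic entries.* Group the cities into *dominoes* $\{1,2\},\{3,4\},\dots$, and put $\gamma=3n$. The link inside a domino has one of three types:

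$$[\to]:\ (f,b)=(\gamma,\alpha),\qquad[\gets]:\ (f,b)=(\alpha,\gamma),\qquad[\leftrightarrow]:\ (f,b)=(\gamma,\gamma).$$

The links between consecutive dominoes are *light* and have $f=b=\alpha$. The sequence of dominoes is the concatenation, in any order, of the following blocks. An exponent denotes repetition.

- For $i<j$, an *edge block* $E_{ij}=[\to][\leftrightarrow]^{|A_{ij}|-1}[\gets]$. Its light links are labelled by the pairs in $A_{ij}$.
- For $i\ne j$, an *order block* $O_{ij}=[\to][\leftrightarrow]^{2N-1}[\gets]$. Its light links are labelled $c^{ij}_1,p^{ij}_1,\dots,c^{ij}_N,p^{ij}_N$ from left to right.
- For $i\ne j$, a *copy block* $C_{ij}=[\to][\gets][\leftrightarrow]^{N-1}[\to][\gets]$. Its light links other than the first and the last are labelled $q^{ij}_1,\dots,q^{ij}_N$.

Only the $7m(m-1)$ dominoes of types $[\to]$ and $[\gets]$ are asymmetric. Therefore

$$r<7m^2,\qquad n\le m(m-1)(N+3)^2. \tag{6}$$

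*The other entries.* Write $L(\lambda)$ and $R(\lambda)$ for the left and right cities of a link $\lambda$. For fixed $i$, let $j^+$ be the successor of $j$ in a cyclic order on $\{1,\dots,m\}\setminus\{i\}$. The following *unit arcs* have weight 1. In (ii)–(iv), the indices range over all $i\ne j$ and $1\le a\le N$.

(i) $L(e)\to R(c^{ij}_a)$ and $R(e)\to R(c^{ji}_{a'})$, for each link $e=(a,a')$ of $E_{ij}$.

(ii) $L(p^{ij}_a)\to$ the leftmost city of $O_{ij}$.

(iii) $R(p^{ij}_a)\to L(q^{ij}_a)$.

(iv) $L(c^{ij^+}_a)\to R(q^{ij}_a)$.

None of these arcs is basic. All remaining entries are zero, so $W\in M(n,\alpha)$. Each unit arc has exactly one end on a labelled link of an order block, and we *charge* the arc to that block.

Call a tour *regular* if it contains an arc of weight $\gamma$ in every domino. Any other tour has weight at most $\gamma(n/2-1)+\alpha n<\gamma n/2$.

A run of a regular tour cannot contain both a $[\to]$ and a $[\gets]$. Hence all unlabelled light links are gaps, and each block has some number $t\ge1$ of labelled gaps. Define the *score* of the block as the number of unit arcs of the tour charged to it, minus $\alpha(t-1)$. Then

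$$w(T)=w_0+\text{(sum of the scores)},$$

where $w_0=\gamma n/2+\alpha(\#\text{labelled links}-\#\text{blocks})$. An edge or copy block has score at most 0, with equality exactly when $t=1$.

**Lemma 9.** *In a regular tour, an order block has score at most $4-\alpha$. If equality holds, its labelled gaps are $c_a$ and $p_{a'}$ with $a\le a'$, and each of their four cities meets a unit arc of the tour.*

**Proof:** Besides the arc in its domino, each city meets exactly one arc of the tour. So a city of a light link can meet a unit arc of the tour only if this link is a gap. Hence at most $2t$ arcs are charged to the block. If $t\ge3$, the score is at most $2t-\alpha(t-1)\le6-2\alpha<4-\alpha$, since $\alpha>2$.

If $t=1$, the block consists of a forward run followed by a backward run, and jumps leave both cities of the gap. If the gap is $c_a$, no unit arc leaves $R(c_a)$. If the gap is $p_a$, the only unit arc leaving $L(p_a)$ is (ii), and it would close the forward run into a subtour. Either way the score is at most $1$. This is less than $4-\alpha$, since $\alpha<3$.

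If $t=2$, the score is at most $4-\alpha$, and equality requires a unit arc at all four cities. Unit arcs only leave $L(c_a)$ and only enter $R(c_a)$. So a gap $c_a$ has forward runs on both sides. Unit arcs only leave $L(p_{a'})$ and $R(p_{a'})$. So a gap $p_{a'}$ has a forward run on its left and a backward run on its right.

The last of the three runs is backward, so the right gap is some $p_{a'}$. The middle run is then forward, so the left gap is some $c_a$. Finally, $c_a$ precedes $p_{a'}$ exactly when $a\le a'$. □

Consequently no tour is heavier than $w^*=w_0+m(m-1)(4-\alpha)$. Call a tour of weight $w^*$ *perfect*. Theorem 8 follows from (6) and the next lemma.

**Lemma 10.** *Every perfect tour determines a clique $(a_1,\dots,a_m)$ such that the only gap inside $E_{ij}$ is $(a_i,a_j)$, and the tour contains both unit arcs leaving this gap. Every clique arises from some perfect tour.*

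**Proof:** A perfect tour is regular, and every block attains its largest score. Let the gaps of $O_{ij}$ be $c_{a(i,j)}$ and $p_{a'(i,j)}$, so that $a(i,j)\le a'(i,j)$.

The tour contains arcs (iii) and (iv) entering the links $q_{a'(i,j)}$ and $q_{a(i,j^+)}$ of $C_{ij}$. Both links are therefore gaps. This block has only one labelled gap, so

$$a(i,j)\le a'(i,j)=a(i,j^+).$$

Going around the cyclic order, we see that $a(i,j)$ has a value $a_i$ independent of $j$.

For $i<j$, the arcs entering $R(c^{ij}_{a_i})$ and $R(c^{ji}_{a_j})$ are of type (i). Both must come from the unique gap inside $E_{ij}$. Its label is thus $(a_i,a_j)$, and so $(a_i,a_j)\in A_{ij}$.

Conversely, given a clique, take as labelled gaps the links $(a_i,a_j)$, $c^{ij}_{a_i}$, $p^{ij}_{a_i}$ and $q^{ij}_{a_i}$. Direct each run as its asymmetric domino requires, and direct the middle run of each order block forward. Add the four unit arcs at the gaps of each order block. They link runs into chains of two kinds:

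- a run of an edge block, the middle run of $O_{ij^+}$, the first run of $O_{ij^+}$, the third run of $C_{ij}$;
- the last run of $O_{ij}$, the second run of $C_{ij}$.

These chains are disjoint. Together with the remaining runs they form a system of paths of weight $w^*$, which extends to a perfect tour. □

## 5. Linear Programs for Matrices from $M(n,\alpha)$

For $\tau\in\{1,-1\}^{n-1}$, let $M(n,\alpha,\tau)$ consist of the matrices in $M(n,\alpha)$ with $\tau_i(f_i-b_i)\ge0$ for all $i$. In this section $r$ denotes the number of sign changes of $\tau$.

As in [5, 15], a *formulation* of this class is a polyhedron $Q$ in any dimension, with a linear map $\pi$ into $\mathbb R^{n\times n}$, such that $\pi(Q)$ contains the incidence matrix of every tour and

$$\max_{\xi\in Q}\langle W,\pi(\xi)\rangle=\mathrm{opt}(W)\qquad\text{for all }W\in M(n,\alpha,\tau).$$

Its *size* is the number of inequalities describing $Q$. Equations are not counted.

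We need the following result of Kaibel and Weltge [12, proof of Theorem 1]. Suppose that a family of rectangles $U\times Y$, with $U,Y\subseteq\{0,1\}^d$, covers all pairs $(u,y)$ with $u\cdot y=0$ and no pair with $u\cdot y=1$. Then the family has at least $1.5^d$ members.

**Theorem 11.** (a) *If $\alpha\ge3$, every class $M(n,\alpha,\tau)$ has a formulation of size $2^{O(r\log r)}n^3$.*

(b) *If $0<\alpha<3$, there are infinitely many $r$ with the following property. For infinitely many $n$, some $\tau$ with $r$ sign changes is such that every formulation of $M(n,\alpha,\tau)$ has size at least $n^{\sqrt r/10}$.*

**Proof:** (a) The $r+1$ intervals of constant sign of $\tau$ are zones for all matrices in $\mathcal K=M(n,\alpha,\tau)$ simultaneously. Lemmas 2 and 3 hold for any partition into zones, so we may use this one.

Fix a scheme and a cyclic permutation $\sigma$. Along a cycle of $H_\sigma$, choose the variables one after another, remembering the values of the first and the current one. Doing this for each cycle in turn gives an acyclic network with $O(kn^3)$ arcs, whose source–sink paths correspond to the plans with this scheme and this $\sigma$. By (5), we can assign to the arcs lengths that are linear functions of $W$, so that the length of a path is the value of its plan.

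Connect all these networks in parallel. There are at most $2\cdot3^{r+1}(2r+2)!$ of them. The polytope of unit flows needs one inequality per arc. By Lemmas 2 and 3, it has a linear image $P$ with $\max_{X\in P}\langle W,X\rangle=\mathrm{opt}(W)$ for all $W\in\mathcal K$.

The set $\mathcal K$ is a cone defined by $O(n^3)$ linear inequalities, so its polar cone $\mathcal K^\circ$ has $O(n^3)$ generators. Passing to $P+\mathcal K^\circ$ adds $O(n^3)$ inequalities and preserves these maxima. Moreover, $P+\mathcal K^\circ$ contains every tour $T$. Otherwise a separating functional $W$ would be bounded above on $\mathcal K^\circ$, hence would belong to $\mathcal K$, and would satisfy $w(T)>\mathrm{opt}(W)$.

(b) We may again assume $2<\alpha<3$. We combine Section 4 with the method of [8, 15], grouping bits into blocks as in [10].

Fix $m\ge3$, let $N=2^h$, and let each $A_{ij}$ contain all pairs. Let $W_0$ be the resulting matrix. Extend the signs of its non-zero differences $f_i-b_i$ to a vector $\tau$ without creating new sign changes. Then $r=7m(m-1)-1$ and $n=m(m-1)(N+3)^2$. Identify $\{1,\dots,N\}$ with $\{0,1\}^h$. The cliques become the vectors $y=(a_1,\dots,a_m)\in\{0,1\}^d$, where $d=mh$. For each $y$ choose a perfect tour $T_y$ as in Lemma 10.

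Let $u\in\{0,1\}^d$ be non-zero. Since $(1-u\cdot y)^2$ is quadratic in $y$, there are non-negative functions $g_{ij}$ and a constant $\kappa$, all depending on $u$, such that

$$\sum_{i<j}g_{ij}(a_i,a_j)=(1-u\cdot y)^2+\kappa.$$

For each link $e=(a,a')$ of each $E_{ij}$, decrease the weight of the unit arc leaving $L(e)$ by $\varepsilon g_{ij}(a,a')$. Call the new matrix $W_u$. For sufficiently small $\varepsilon>0$, it lies in $M(n,\alpha,\tau)$ and all its maximum tours are perfect tours of $W_0$. Some $y$ has $u\cdot y=1$, so Lemma 10 gives

$$\mathrm{opt}(W_u)-\langle W_u,T_y\rangle=\varepsilon(1-u\cdot y)^2. \tag{7}$$

Consider a formulation of size $S$, and choose a preimage $\xi_y\in Q$ of each $T_y$. By linear programming duality, the left-hand side of (7) is a non-negative combination of the $S$ slacks at $\xi_y$, with coefficients depending only on $u$. Thus the matrix $[(1-u\cdot y)^2]$, with the row $u=0$ omitted, is a sum of $S$ non-negative matrices of rank at most one. Their supports and the omitted row are rectangles as in the result of [12]. Hence

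$$S\ge1.5^{mh}-1\ge N^{0.58m}-1.$$

For fixed $m$ we have $N=\Theta(\sqrt n)$, so $S=\Omega(n^{0.29m})$. Since $r<7m^2$, we have $0.29m>\sqrt r/10$, and the claim holds for all large $h$. □

## References

1. Barvinok A., Gimadi E.Kh., Serdyukov A.I., The maximum TSP. In: The Traveling Salesman Problem and Its Variations (G. Gutin, A.P. Punnen, eds.), Kluwer, 2002, 585–607.
2. Blokh D., Gutin G., Maximizing traveling salesman problem for special matrices. Discrete Appl. Math. 56 (1995) no. 1, 83–86.
3. Blokh D., Levner E., An approximation algorithm with performance guarantees for the maximum traveling salesman problem on special matrices. Discrete Appl. Math. 119 (2002), 181–188.
4. Bodlaender H.L., Cygan M., Kratsch S., Nederlof J., Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. Inform. and Comput. 243 (2015), 86–111.
5. Braun G., Fiorini S., Pokutta S., Steurer D., Approximation limits of linear programs (beyond hierarchies). Math. Oper. Res. 40 (2015), 756–772.
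6. Cygan M., Kowalik Ł., Socała A., Improving TSP tours using dynamic programming over tree decomposition. arXiv:1703.05559, 2017.
7. Fellows M.R., Hermelin D., Rosamond F., Vialette S., On the parameterized complexity of multiple-interval graph problems. Theoret. Comput. Sci. 410 (2009), 53–61.
8. Fiorini S., Massar S., Pokutta S., Tiwary H.R., de Wolf R., Exponential lower bounds for polytopes in combinatorial optimization. J. ACM 62 (2015) no. 2, Art. 17.
9. Fomin F.V., Lokshtanov D., Panolan F., Saurabh S., Efficient computation of representative families with applications in parameterized and exact algorithms. J. ACM 63 (2016) no. 4, Art. 29.
10. Gajarský J., Hliněný P., Tiwary H.R., Parameterized extension complexity of independent set and related problems. Discrete Appl. Math. 248 (2018), 56–67.
11. Jabal Ameli A., Mohrin N., Nederlof J., Wang S., A subexponential-time algorithm for the traveling salesperson problem. arXiv:2612.27184, 2026.
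12. Kaibel V., Weltge S., A short proof that the extension complexity of the correlation polytope grows exponentially. Discrete Comput. Geom. 53 (2015), 397–401; arXiv:1307.3543.
13. Marx D., Searching the $k$-change neighborhood for TSP is W[1]-hard. Oper. Res. Lett. 36 (2008), 31–36.
14. Papadimitriou C.H., Steiglitz K., On the complexity of local search for the traveling salesman problem. SIAM J. Comput. 6 (1977), 76–83.
15. Yannakakis M., Expressing combinatorial optimization problems by linear programs. J. Comput. System Sci. 43 (1991), 441–466.
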